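# Exact zone graphs leave time-dependent MSO properties of non-Zeno runs difficult to check

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a timed automaton and its zone graph, the existence of a non-Zeno run can be decided in polynomial time for the classical extrapolations, and is NP-complete for the LU-extrapolations. We ask which other properties can be checked from a zone graph. We consider timed Büchi automata with silent transitions, and any fixed property of infinite non-Zeno timed words that is definable in monadic second-order logic with time distances. We prove a dichotomy. If the property is preserved by every retiming of bounded variability, then finding a run that satisfies it is no harder than finding an accepting non-Zeno run. Otherwise the problem is PSPACE-hard, even when the input includes the entire zone graph with no abstraction applied. In particular, model checking a fixed pointwise MITL formula from the exact zone graph is polynomial if the truth of the formula does not depend on time stamps, and PSPACE-complete if it does.

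## Introduction

Timed automata [1] are usually verified by exploring a *zone graph*, whose nodes describe sets of clock valuations by difference constraints. Reachability is PSPACE-complete, but the zone graph is often small enough to be built. It is therefore important to know what else can be verified once this graph is available.

Reachability and Büchi conditions amount to graph searches. The first question that involves time itself is whether some run is *non-Zeno*, that is, lets time diverge. Herbreteau, Srivathsan and Walukiewicz [11] observed that testing this with an extra clock can enlarge the zone graph exponentially, and they found a polynomial algorithm that avoids the extra clock. Herbreteau and Srivathsan [9] then studied the problem with the abstract zone graph as part of the input. It is NP-complete for the LU-extrapolations, and becomes polynomial when the abstraction is slightly refined.

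These results suggest a programme. For each timing requirement, such as a response time or a minimal separation between events, one would find an abstraction fine enough to preserve it and an algorithm polynomial in the resulting graph.

We show that, for definable properties of non-Zeno runs, this programme cannot go beyond time divergence unless PTIME = PSPACE. Fix a set $P$ of infinite non-Zeno timed words, definable in monadic second-order logic (MSO) with time distances. This covers MTL and MITL in the pointwise semantics, the timed regular languages, and their complements. Call $P$ *time-independent* if a word of $P$ stays in $P$ under every change of time stamps that leaves a bounded number of events per time unit. The input is a timed Büchi automaton, which may have silent transitions, together with its zone graph. The complexity of deciding whether it accepts a word of a nonempty $P$ is as follows.

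| | exact graph, $M$-extrapolations | $LU$-extrapolations |
|---|---|---|
| $P$ time-independent | polynomial | NP-complete |
| $P$ time-dependent | PSPACE-hard | PSPACE-hard |

The first row follows quickly from [9, 11]. The second is our contribution. It holds for each time-dependent property separately, even one as simple as "the first event does not occur at time 0". Since it holds for the exact zone graph, refining the abstraction cannot help. We also obtain an unconditional bound: every observer automaton for a time-dependent property causes an exponential blowup on some family of automata, under every sound and complete abstraction.

The proof has two parts. First, we build automata that simulate a polynomial-space computation faithfully whenever one particular delay is positive. That delay is soon forgotten by the clocks. Since it could have been zero, the zones retain nothing of the tape. Second, we show that every time-dependent definable property can be made to force such a delay to be positive.

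### Related work

The extrapolations we consider are defined in [3], and their soundness for infinite runs is proved in [13, 14]. See [4] for a survey. The problem with a zone graph in the input, and the idea of hiding a hard instance from that graph, come from [9]. There the hiding is done by the LU-extrapolation.

The closest later result is due to Herbreteau, Srivathsan, Tran and Walukiewicz [10]. They give automata for which reachability with subsumption is polynomial while liveness is PSPACE-hard. In both [9] and [10], the problem becomes polynomial when the full zone graph for the $M$-extrapolation is supplied. Our lower bounds hold with the full exact graph, and they concern a whole class of properties.

Storing a tape in the reset times of clocks goes back to [1, 7]. The translation of timed MSO into untimed MSO on words of bounded variability follows Wilke [16]. Comparing a property with its integer-time behaviours is the theme of digitization [8].

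### Organization of the paper

Section 1 defines the problem and states the dichotomy. Section 2 treats time-independent properties. Section 3 shows how to hide a computation from the exact zone graph. Section 4 isolates a single time comparison to which a property is sensitive, and Section 5 completes the lower bound. Section 6 discusses consequences, and Section 7 concludes.

## 1. Checking Properties from Zone Graphs

### 1.1. Timed automata and zone graphs

Fix a finite alphabet $\Sigma$. A *timed word* is an infinite sequence $w=(a_1,t_1)(a_2,t_2)\cdots$ with $a_i\in\Sigma$, $0=t_0\le t_1\le\cdots$ and $t_i\to\infty$. Its *delays* are the numbers $t_i-t_{i-1}$, and its *untiming* is $a_1a_2\cdots$. It has *bounded variability* if there is $h$ with $t_{i+h}-t_i\ge1$ for all $i$.

A *timed automaton* $\mathcal A$ has finitely many states, clocks and transitions, an initial state, and accepting states. A transition has a label in $\Sigma\cup\{\varepsilon\}$, a set of clocks to reset, and a guard. Guards are conjunctions of constraints $x\bowtie n$ with $n\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. Transitions labelled $\varepsilon$ are *silent*, and the others are *visible*.

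A run starts with all clocks at 0 and alternates delays, possibly zero, with transitions. An occurrence of a transition is an *event*. A run is *accepting* if it visits accepting states infinitely often, has infinitely many visible events, and is non-Zeno. The visible events of the accepting runs form the timed words of $L(\mathcal A)$.

A *path* is a sequence of consecutive transitions from the initial state. The *exact zone graph* $ZG(\mathcal A)$ has a node $(q,Z)$ whenever some finite path ends in $q$ and $Z\neq\emptyset$ is the set of valuations reached by following that path and then letting time pass. Its edges are given by the transitions.

The graph $ZG^{\mathfrak a}(\mathcal A)$ is obtained by applying an abstraction $\mathfrak a$ after each step. We consider the identity $\mathrm{id}$, the *$M$-extrapolations* $\mathsf{Extra}_M,\mathsf{Extra}_M^+$, and the *$LU$-extrapolations* $\mathsf{Extra}_{LU},\mathsf{Extra}_{LU}^+$ [3]. As in [9], the bounds of a clock are the largest constants it is compared with in the automaton. An abstraction is *sound and complete* if the infinite paths of its graph carry exactly the transition sequences of the infinite runs.

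We use two known results.

**Theorem 1.1** ([1, 15]). *Emptiness of $L(\mathcal A)$ is in PSPACE. The set of untimings of $L(\mathcal A)$ is effectively $\omega$-regular. If $L(\mathcal A)$ is nonempty, it contains a word of bounded variability.*

For the last statement, add a clock that forces one time unit between accepting visits, and instantiate an accepting lasso of the region graph.

**Theorem 1.2** ([9, 11]). *Given $\mathcal A$ and $ZG^{\mathfrak a}(\mathcal A)$, deciding whether some non-Zeno run satisfies the Büchi condition is polynomial for the $M$-extrapolations and NP-complete for the $LU$-extrapolations. The hardness holds with all states accepting.*

The algorithms in [9] are stated without a Büchi condition. They turn paths into non-Zeno runs with the same transitions, so the condition can be added as in [11].

### 1.2. Properties

A *property* is a set of timed words. It is *definable* if it is defined by an MSO sentence over the positions $0,1,2,\dots$, using the order, the letter predicates, and the predicates "$i\le j$ and $t_j-t_i\bowtie n$" for $n\in\mathbb N$. Pointwise MTL translates directly into this logic. So does an automaton without silent transitions: guess the transitions, and express each guard as a distance from the last reset.

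**Definition 1.3 (Time independence).** A property $P$ is *time-independent* if, for every $w\in P$, all words of bounded variability with the same untiming as $w$ belong to $P$. Otherwise it is *time-dependent*.

For a definable $P$, we fix an integer $c\ge1$ greater than all constants in its sentence. Replacing every delay above $c$ by $c$ changes no atomic predicate and preserves bounded variability. We call this *capping*. Let $R_P$ be the set of words $a_1a_2\cdots$ such that $(a_1,1)(a_2,2)\cdots\in P$.

**Lemma 1.4.** *Let $P$ be definable. Then $R_P$ is $\omega$-regular. If $R$ is $\omega$-regular and $P$ contains a word with integer time stamps and untiming in $R$, then $P$ contains a word of bounded variability with untiming in $R$.*

*Proof.* Encode capped integer words over $\Sigma\times\{0,\dots,c\}$ by their letters and delays. A distance predicate is first-order definable on the encoding, since only the first $c$ nonzero delays between two positions matter. Divergence means that infinitely many delays are nonzero. Hence the encodings of words of $P$ form an $\omega$-regular set [6]. Restricting all delays to 1 gives the first claim. For the second, restrict the untiming to $R$ and take an ultimately periodic member. ∎

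### 1.3. The dichotomy

For a fixed property $P$ and abstraction $\mathfrak a$, the problem $\mathsf{CHECK}^{\mathfrak a}(P)$ is the following.

> **Input:** $\mathcal A$ and $ZG^{\mathfrak a}(\mathcal A)$, which is required to be finite.
>
> **Question:** Is $L(\mathcal A)\cap P$ nonempty?

**Theorem 1.5.** *Let $P$ be a definable property.*

1. *If $P$ is time-independent, then $\mathsf{CHECK}^{\mathfrak a}(P)$ is polynomial for the identity and the $M$-extrapolations. For the $LU$-extrapolations it is NP-complete, unless $P$ is empty.*
2. *If $P$ is time-dependent, then $\mathsf{CHECK}^{\mathfrak a}(P)$ is PSPACE-hard for all five abstractions, even with constants written in unary. It is PSPACE-complete if, in addition, $P$ is the language of a timed automaton.*

The next lemma relates the exact graph to the other four.

**Lemma 1.6.** *$\mathsf{CHECK}^{\mathrm{id}}(P)$ reduces in polynomial time to $\mathsf{CHECK}^{\mathfrak a}(P)$ for each of the four extrapolations.*

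*Proof.* Let $\Lambda$ exceed the absolute value of every finite bound in the canonical representations of the zones of $ZG(\mathcal A)$. Add an unreachable transition that checks $x=\Lambda$ for every clock $x$. All clock bounds are now at least $\Lambda$, so the extrapolations leave every reachable zone unchanged. ∎

## 2. Time-independent properties

*Proof of Theorem 1.5(1).* We claim that $L(\mathcal A)$ meets $P$ iff it contains a word with untiming in $R_P$. By time independence, every word of $P$ has its untiming in $R_P$. Conversely, let $\mathcal A'$ be the product of $\mathcal A$ with a complete Büchi automaton for $R_P$ that reads the visible letters. If $L(\mathcal A')$ is nonempty, it contains a word of bounded variability. This word has the same untiming as a word of $P$, so it is in $P$.

A constant-size counter merges the two Büchi conditions and the requirement of infinitely many visible events. The product has the same clocks and bounds as $\mathcal A$, so $ZG^{\mathfrak a}(\mathcal A')$ can be computed from $ZG^{\mathfrak a}(\mathcal A)$ in polynomial time. Theorem 1.2 and Lemma 1.6 give the upper bounds.

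For NP-hardness, take an instance of Theorem 1.2 with all states accepting, and give each transition one copy for every letter of $\Sigma$. The set of untimings is $\Sigma^\omega$ if there is a non-Zeno run, and is empty otherwise. If $P$ is nonempty then so is $R_P$, and the claim completes the reduction. ∎

## 3. Hiding a computation from the zone graph

In the automata constructed below, each state has a set of *active* clocks, and only active clocks are tested. A transition implicitly resets every clock that is inactive in its source or target.

For a finite path $\pi$, let $Z(\pi)$ be the set of valuations of the active clocks immediately after its last transition. The inactive clocks are then 0. Hence the last state and $Z(\pi)$ determine the corresponding node of the exact zone graph.

### 3.1. Hosts

A host is an automaton that reserves time intervals in which a computation can be carried out. It has a sign $\sigma\in\{+1,-1\}$ and three distinguished clocks $\ell,m,r$. Some of its silent transitions are designated *left*, *middle* or *right*, and some right transitions are *final*.

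Along every path, the designated transitions occur in consecutive triples left, middle, right, called *slots*. Other transitions may occur between slots. The slots are grouped into *sessions*, each finished by a final transition, and are numbered from 0 within a session. The middle event of an even slot is a *relay*, and that of an odd slot is a *cell*.

The *anchor* of a slot is its left event if $\sigma=+1$ and its right event otherwise. The *offset* of a middle event is its distance in time from the anchor. The *signal* of a session is the offset of its first relay.

A finite run is *quiet* if all its relays have offset 0, except possibly the last relay of an unfinished session.

**Definition 3.1 (Host).** An automaton $\mathcal H$ as above is a *host* if the following hold.

- **(H1)** Left events reset $\ell$, right events reset $r$, and relays reset $m$. After such a reset, the clock stays active until the end of the session and is reset in no other way. In every slot after slot 0, the left event checks $\ell=1$, the middle event checks $r\le1$, and the right event checks $r=1$. Relays in these slots also check $\sigma(m-2)\ge0$.
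- **(H2)** A cell has no other guard, and changes neither the set of active clocks nor their values.
- **(H3)** Whenever a transition is taken, all active clocks are bounded by a constant.
- **(H4)** For every finite run there is a quiet run with the same transitions and the same final valuation.

By (H1), the slots of a session have the same width and recur with period 1. The guard on $m$ says that the offsets of successive relays never decrease. By (H2), a cell can be moved freely within its slot. By (H3), there are finitely many sets $Z(\pi)$. Condition (H4) says that the clocks do not reveal whether earlier relays had positive offsets.

### 3.2. The automaton $\mathcal H[\mathcal M]$

A *queue machine* $\mathcal M$ consists of a finite set $S$ of states, an alphabet $\{0,\dots,K-1\}$, a transition function $f$, a state $s_0$, and an input $b_0\cdots b_{n-1}$ with $n\geq 1$. Its computation is given by
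$$(s_{k+1},b_{k+n})=f(s_k,b_k).$$
It accepts if it reaches a designated absorbing state $s_F$.

Acceptance is PSPACE-hard. Indeed, write the successive configurations of a deterministic linear bounded automaton as words of length $n$, each followed by a separator. The symbol at position $k+n$ is determined by those at positions $k-2,k-1,k$, so it suffices to keep two symbols in the state.

Put $D=nK$. The automaton $\mathcal H[\mathcal M]$ is the product of a host $\mathcal H$ with a controller that has clocks $x_0,\dots,x_{D-1}$. The acceptance condition is that of $\mathcal H$, and the controller restarts in each session.

Cell $j$ of a session lies in slot $2j+1$ and resets $x_{j\bmod D}$. We call the cell *active* until this clock is reused or the session finishes. The controller's active clocks are those of the active cells. It has two operations.

- To *mark* cell $j$, it adds the guard $\sigma(m-1)\ge0$ to that cell. This forces the offset of the cell to be at least that of the preceding relay.
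- To *test* cell $j$, it adds the guard $x_{j\bmod D}=2D-1$ to the anchor of slot $2(j+D)$. This forces the cell to have offset 0. The clock is reused in the next slot.

Divide the cells into consecutive groups of $K$, and number the cells of a group from $0$ to $K-1$. To *write* a symbol $b$ in a group, mark all its cells except cell $b$. To *read* $b$ from a group, test its cell $b$.

The controller writes the input in groups $0,\dots,n-1$ and sets its state to $s_0$. During the $2K$ slots of group $k+n$, in state $s$, it guesses a symbol $b$ and computes $(s',b')=f(s,b)$. It reads $b$ from group $k$, writes $b'$ in group $k+n$, and then moves to $s'$. It allows a final transition only in state $s_F$. The controller has size polynomial in $\mathcal M$.

**Lemma 3.2.**

1. *If a run of $\mathcal H[\mathcal M]$ has a finished session with positive signal, then $\mathcal M$ accepts, in at most as many steps as the session has slots.*
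2. *If $\mathcal M$ accepts, there is $G$ such that every accepting run of $\mathcal H$ whose sessions have at least $G$ slots becomes an accepting run of $\mathcal H[\mathcal M]$ after moving its cells within their slots.*

*Proof.* If the signal is positive, all relays of the session have positive offset, and so do all marked cells. A test can then succeed only on the unmarked cell of a group. Thus every guess is correct and the controller follows the computation of $\mathcal M$.

For the second claim, guess correctly, give the unmarked cells offset 0, and give each marked cell the offset of the preceding relay. ∎

### 3.3. The zone graph is small

**Lemma 3.3.** *For a fixed host $\mathcal H$, the automaton $\mathcal H[\mathcal M]$ has $O(D)$ different sets $Z(\pi)$. Its exact zone graph is computable in time polynomial in $\mathcal M$.*

*Proof.* Let $\pi$ be a finite path and $\pi_{\mathcal H}$ its projection on the host. We claim that $v\in Z(\pi)$ iff the following conditions hold.

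1. The restriction of $v$ to the host clocks belongs to $Z(\pi_{\mathcal H})$.
2. Each active cell lies in its slot. Explicitly, suppose its clock is $x$, its slot is $i$, and the last left and right events belong to slots $i'$ and $i''$. Then $r+i''-i\le x\le\ell+i'-i$.
3. If the last transition is a cell, its clock is 0.
4. If the last middle event is an active marked cell with clock $x$, then $\sigma(m-x-1)\ge0$.
5. If an active cell has been tested, it has offset 0. That is, the inequality in condition 2 that corresponds to the anchor is an equality.

These conditions are clearly necessary. Conversely, suppose that $v$ satisfies them. By condition 1 and (H4), there is a quiet run along $\pi_{\mathcal H}$ that ends in the host part of $v$. Move each active cell to the time prescribed by $v$, and move every other cell to offset 0. By (H2) and conditions 2 and 3, this is a run of the host with the same final valuation.

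Every test succeeds, either because its cell is inactive or by condition 5. A mark that refers to a relay of offset 0 is satisfied wherever the cell lies. Since the run is quiet, the only other possible mark is covered by condition 4. Hence we have a run along $\pi$ that ends in $v$, which proves the claim.

Consider the number of slot transitions since the start of the current session. Conditions 2 and 3 depend only on this number modulo $6D$ and on whether it has reached $6D$. Conditions 4 and 5 need one further bit each, since only the oldest active cell can have been tested. Outside a session, conditions 2–5 are void. As the host has a constant number of sets $Z(\pi_{\mathcal H})$, the bound follows. The usual forward exploration therefore finishes in polynomial time. ∎

## 4. Finding a switch in a property

Throughout this section, $P$ is definable and satisfies the following assumption.

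> $(\ast)$ There are two words of bounded variability with the same untiming, exactly one of which belongs to $P$.

The two words may have entirely different timings. We shall reduce their difference to one comparison, repeated at positions that are as far apart as we wish.

### 4.1. Adjacent regions

A *difference constraint* has the form $t_j-t_i\bowtie n$ with $n\in\mathbb Z$. Two real tuples lie in the same *region* if they satisfy the same difference constraints.

We use the standard *extension property*. If a tuple lies in the region obtained from a region $E$ by dropping one coordinate, then it extends to a tuple of $E$. The possible values of the new coordinate form either one point of the set $\bigcup_j(t_j+\mathbb Z)$, or the open interval between two consecutive points of this set.

In a region, coordinates whose difference is an integer form a *class*. The classes are cyclically ordered on $\mathbb R/\mathbb Z$. Up to translation, the region is parametrized by the *gaps* between consecutive classes, which are arbitrary positive numbers of sum 1. Its boundary consists of the regions obtained by closing some of the gaps.

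Two regions are *adjacent* if one is obtained from the other by closing exactly one gap. Their union is then defined by a conjunction of difference constraints, which allows that gap to be zero.

**Lemma 4.1.** *Any two regions $C,C'$ of tuples of the same length are joined by a finite sequence of successively adjacent regions, each of which satisfies all difference constraints common to $C$ and $C'$.*

*Proof.* A line segment from $C$ to $C'$ crosses finitely many regions, and they satisfy the common constraints by convexity. Of two consecutive regions, one, say $F$, is obtained from the other, say $F'$, by closing some gaps. Close these gaps one at a time, and let $E$ be an intermediate region.

A non-strict constraint that holds on $F'$ holds on its closure, hence on $E$. A strict constraint that holds on $F$ defines an open set containing $F$. This set meets $E$, because $F$ lies in the closure of $E$. It therefore contains $E$. ∎

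### 4.2. Types

A word is *$h$-paced* if its delays are at most $c$ and any $h$ consecutive delays sum to at least $c$. After capping, both words in $(\ast)$ are $h_0$-paced for some $h_0$. Fix $h=2h_0$, and put $t_i=0$ for $i<0$.

The *type* of an $h$-paced word is the sequence $\tau_1\tau_2\cdots$, where $\tau_i$ consists of $a_i$ and the region of $(t_{i-h},\dots,t_i)$. These letters range over a finite alphabet $\Gamma$.

Call a sequence in $\Gamma^\omega$ *valid* if it is the type of an $h$-paced word. By the extension property, this means that:

- the first region has its first $h$ coordinates equal;
- consecutive regions agree on their $h$ common coordinates;
- each region satisfies the pacing constraints that apply at its position.

So validity is $\omega$-regular.

The type determines every distance predicate. If $j-i\le h$, the predicate can be read from $\tau_j$, and otherwise $t_j-t_i\ge c$. By Büchi's theorem [6], there is an $\omega$-regular set $W$ of valid sequences such that an $h$-paced word is in $P$ iff its type is in $W$.

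### 4.3. Switches

Let $u\in\Sigma^+$, and let $C$ be a region of $(h+|u|)$-tuples whose consecutive differences lie in $[0,c]$. We view such a tuple as a *segment* of a word: $h$ earlier events followed by events labelled $u$. Its first and last $h$ coordinates are its *first* and *last window*. Together, $u$ and $C$ determine $|u|$ consecutive letters of a type.

A *template* is a sequence $\xi\in(\Gamma\cup\{\Box\})^\omega$. With $u$ understood, $\xi[C]$ is the result of replacing each $\Box$ by these $|u|$ letters.

**Definition 4.2 (Switch).** A *switch* consists of a word $u$ and adjacent regions $C_0,C_1$ as above. The two regions must agree on the region of the first window and on that of the last window. Moreover, for every $g$ there must be a template $\xi$ such that:

- successive occurrences of $\Box$ are separated by at least $g$ letters;
- $\xi[C_0]$ is valid and is not in $W$;
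- $\xi[C_1]\in W$.

**Proposition 4.3.** *Under $(\ast)$, a switch exists.*

*Proof.* Take Büchi automata for $W$ and for the set of valid sequences outside $W$. Call two finite words equivalent if, in both automata, they connect the same pairs of states, and the same pairs through an accepting state. This is a congruence with a finite number $N$ of classes. Replacing any number of disjoint nonempty factors by equivalent nonempty factors preserves acceptance by both automata. A word of length at least $N$ has two equivalent prefixes, so it is equivalent to arbitrarily long words. It is therefore enough to find a template for $g=N$.

Divide the delays of the two capped words into blocks of length $B=N+h$. Form a third word with the same untiming by taking blocks alternately from the two words. It is $h$-paced, since any $h$ consecutive delays include $h_0$ consecutive delays from one block. The property $P$ separates it from one of the original words. We thus have two $h$-paced words, separated by $P$, whose delays agree on every other block.

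Consider one of the remaining blocks, with delays numbered $p+1,\dots,p+B$. Associate with it the segment $(t_{p-h+1},\dots,t_q)$, where $q=p+B+h$. The two words agree on the regions of its first and last windows. Their types differ only within the factors $\tau_{p+1}\cdots\tau_q$, and successive factors are separated by $N$ letters.

Each segment gives a triple $(u,C,C')$, consisting of its labels and its regions in the two words. There are finitely many such triples. For each, fix a sequence from $C$ to $C'$ by Lemma 4.1. Treat the triples one after another, and move all segments with a given triple simultaneously along its sequence.

This transforms one type into the other in finitely many steps. Every intermediate sequence is valid, because Lemma 4.1 preserves the pacing constraints and the regions of both windows. Some step changes membership in $W$. The two regions of this step, suitably ordered, form a switch. The template is obtained by writing $\Box$ for each factor that the step changes. ∎

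## 5. Time-dependent properties are PSPACE-hard

We construct one host for the case where $(\ast)$ holds, and another for the remaining case.

### 5.1. The host of a switch

Fix a switch $(u,C_0,C_1)$. One of its regions has two classes that merge in the other. These classes cannot both meet the last window, since the region of that window does not change. Choose one that misses the last window and call it *mobile*. Pick an event $e'$ in the mobile class and an event $e$ in the other class.

On $C_0\cup C_1$, write
$$t_{e'}-t_e=\mu+\sigma\delta,$$
where the integer $\mu$ is the value of this difference when the gap is closed. Then $|\delta|$ is the size of the gap. Choose the sign $\sigma$ and a relation $\lhd$ as follows.

- If the gap is closed in $C_0$, make $\delta>0$ on $C_1$, and let $\lhd$ be $\le$.
- If the gap is closed in $C_1$, make $\delta<0$ on $C_0$, and let $\lhd$ be $<$.

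In both cases,
$$\text{a tuple of } C_0\cup C_1 \text{ belongs to } C_0 \iff \delta\lhd0. \tag{1}$$

**Visible events.** The set $V$ of templates $\xi$ such that $\xi[C_0]$ is valid and outside $W$ is $\omega$-regular. The automaton $\mathcal H_{\mathrm{sw}}$ simulates a Büchi automaton for $V$ in which every state lies on an accepting run. It keeps a clock for each of the last $h$ visible events, and initially has $h$ such clocks equal to 0.

On a letter of $\Gamma$, it emits one visible event and checks the prescribed region. On $\Box$, it emits the events of $u$, keeping a clock for every event of the segment, and checks that the segment lies in $C_0\cup C_1$. In both cases, the constraints among the $h$ earlier events already hold by validity. For every other pair of events, the tightest bounds on their distance are checked when the later one occurs. These checks are ordinary guards.

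**Sessions.** After each $\Box$, the automaton performs one session of sign $\sigma$, while it continues to emit visible events between the slots. The session obeys (H1) and (H2), and may finish at any slot.

The clocks $y$ and $y'$ of $e$ and $e'$ are kept until the end of slot 0. Put $\kappa=c(h+|u|)+2$. The anchor of slot 0 checks $y=\kappa$, and the relay of slot 0 checks
$$0\lhd\sigma(y'-\kappa+\mu).$$
If the signal is $z$, this relay occurs at time $t_e+\kappa+\sigma z$. The guard therefore says
$$\delta\lhd z. \tag{2}$$

A $\Box$ may start only if the session of the previous $\Box$ has finished, and only initially or immediately after a visible event. The acceptance condition requires that the template is accepted and that the session of every $\Box$ finishes.

We add the following guards to obtain (H3). After a segment, all transitions up to the left event of slot 0 check $y\le\kappa$. The other two events of slot 0, and all visible events during a session, check $\ell\le1$. Left events check that the last visible event is at most $c$ time units old.

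**Lemma 5.1.** *$\mathcal H_{\mathrm{sw}}$ is a host.*

*Proof.* Only (H4) remains. We use induction on the number of occurrences of $\Box$ begun by the run. If there is none, the run is quiet. Otherwise let $\pi_0$ be the path before the last one. By induction, we can replace the run along $\pi_0$ by a quiet run with the same final valuation. All its sessions are finished, so all its relays have offset 0.

The time stamps of the quiet runs along $\pi_0$ are the solutions of a system of difference constraints. By the extension property, every tuple in the region of the first window is therefore reached, up to translation, by a quiet run along $\pi_0$.

If no relay after $\pi_0$ is required to have offset 0, we are done. Otherwise slot 0 of the last session is complete, and no active clock refers to the mobile class. If the segment lies in $C_1$, move the mobile class so that it lies in $C_0$, by closing the gap or by opening it slightly. This moves neither $e$ nor the last window. The first window stays in its region, so we can choose a quiet run along $\pi_0$ to match it.

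Now move the relays of the last session to offset 0, except the last relay if the session is unfinished. Guard (2) holds by (1), and the offsets of the relays do not decrease. No other guard after the segment refers to a moved event, and the final valuation is unchanged. ∎

**Lemma 5.2.**

1. *If an accepting run of $\mathcal H_{\mathrm{sw}}$ has its word in $P$, then some session has positive signal.*
2. *For every $G$, there is an accepting run whose word is in $P$ and whose sessions have at least $G$ slots.*

*Proof.* Suppose that all signals are 0. By (1) and (2), all segments lie in $C_0$. The word then has type $\xi[C_0]$ for some $\xi\in V$, so it is not in $P$.

For the second claim, take a template $\xi$ from Definition 4.2 with $g=h(\kappa+G+2)$. Then $\xi\in V$. We construct a word of type $\xi[C_1]$, hence a word of $P$, from left to right. We must leave room for the slots.

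At a $\Box$, extend the current window to a tuple of $C_1$. Choose $0<\lambda<1$ such that $\delta\lhd\lambda$ and no event of the last window lies in
$$J=\{t_e+i+\sigma z : i\in\mathbb Z,\ 0<z\le\lambda\}.$$
If $\delta=0$, any sufficiently small $\lambda$ will do. If $\delta>0$, take $\lambda=\delta$. The only class that meets $J$ is then the mobile class, which misses the last window.

All visible events until the next $\Box$ can be chosen outside $J$. Indeed, suppose that the last $h$ events avoid $J$. Then so do their integer translates. By the extension property, the next event is either forced to one of these translates, or is free in an open interval between two of them. Such an interval is not contained in $J$, because each component of $J$ contains one of its endpoints.

Place slot $i$, for $0\le i<G$, between the times $t_e+\kappa+i$ and $t_e+\kappa+i+\sigma\lambda$. Give all middle events offset $\lambda$. A visible event can meet a slot only at its anchor, and it can then be ordered outside the slot. All guards hold. By the choice of $\kappa$, the session starts after the segment. Any $h$ consecutive delays last at least one time unit, so the session finishes before the visible event that precedes the next $\Box$. ∎

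### 5.2. A host for integer time

The automaton $\mathcal H_{\mathrm{int}}$ has sign $+1$ and only slot transitions. Its sessions obey (H1) and (H2), may finish at any slot, and follow one another without a break. The first left event checks $\ell=0$ and every later one checks $\ell=1$. So a slot starts at each integer time.

In slot 0 of a session, the middle and right events check $\ell\le1$. The clocks $\ell$ and $r$ stay active between sessions. Except in the first session, the first relay also checks $r\ge1$. This guard says:
$$\text{the signal of a session is at least the slot width of the preceding session.} \tag{3}$$

**Lemma 5.3.** *$\mathcal H_{\mathrm{int}}$ is a host.*

*Proof.* Conditions (H1)–(H3) are immediate. A finite run with no complete slot is quiet. In any other finite run, consider the last session whose slot 0 is complete. Shrink the slots of all earlier sessions to width 0. Move all remaining relays to offset 0, except the last relay of an unfinished session. This preserves (3), the other guards, and the final valuation. ∎

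### 5.3. The reduction

**Proposition 5.4.** *Let $P$ be definable and time-dependent. From a queue machine $\mathcal M$ one can compute in polynomial time an automaton $\mathcal A_{\mathcal M}$ and its finite exact zone graph, with the following properties.*

1. *If $\mathcal M$ accepts, then $L(\mathcal A_{\mathcal M})$ meets $P$.*
2. *Every run that satisfies the Büchi condition is accepting and finishes all its sessions. If its word is in $P$, then $\mathcal M$ accepts, in at most as many steps as one of these sessions has slots.*

*Proof.* If $(\ast)$ holds, take $\mathcal A_{\mathcal M}=\mathcal H_{\mathrm{sw}}[\mathcal M]$. A run that satisfies the Büchi condition emits an infinite $h$-paced word, so it is accepting. The other claims follow from Lemmas 3.2, 3.3, 5.1 and 5.2.

Suppose that $(\ast)$ fails. Then a word of bounded variability belongs to $P$ iff its untiming belongs to $R_P$. Let $R=\Sigma^\omega\setminus R_P$. Since $P$ is time-dependent, some $w\in P$ has its untiming in $R$. By Lemma 1.4, no word with integer time stamps and untiming in $R$ belongs to $P$.

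Let $\mathcal A_{\mathcal M}$ run $\mathcal H_{\mathrm{int}}[\mathcal M]$ in parallel with a Büchi automaton for $R$. The transitions of the latter are visible, have no guards, and reset no active clock. They are allowed only between the left and right events of a slot. Acceptance requires infinitely many finished sessions and an infinite visible word accepted by the automaton for $R$. Such runs are non-Zeno.

A visible transition only replaces $Z(\pi)$ by its closure under time elapse, and has no effect on the set obtained after the next silent transition. So the zone graph is still polynomial, by Lemmas 3.3 and 5.3.

If $\mathcal M$ accepts, use sufficiently long sessions with slots of width 1 and relays at offset 1. Place the cells as in the proof of Lemma 3.2(2). The slots cover the time axis, so the events of $w$ can be inserted, and $w\in L(\mathcal A_{\mathcal M})$.

Conversely, a word of $L(\mathcal A_{\mathcal M})\cap P$ has a non-integer time stamp. Hence some session has slots of positive width. By (3), the next session has positive signal, and Lemma 3.2(1) applies. ∎

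*Proof of Theorem 1.5(2).* By Proposition 5.4, $\mathcal M$ accepts iff $L(\mathcal A_{\mathcal M})$ meets $P$. This gives PSPACE-hardness for the exact graph, and Lemma 1.6 transfers it to the extrapolations. All constants and finite zone bounds are $O(D)$, so they can be written in unary. If $P$ is the language of a timed automaton, membership in PSPACE follows by applying Theorem 1.1 to the product. ∎

## 6. Discussion

### 6.1. MITL

For MITL [2], the dichotomy has a simple and decidable criterion.

**Corollary 6.1.** *Fix an MITL formula $\varphi$ in the pointwise semantics. Consider the problem of deciding whether all words of $L(\mathcal A)$ satisfy $\varphi$, given $\mathcal A$ and its finite exact or $M$-extrapolated zone graph. This problem is polynomial if the truth of $\varphi$ on non-Zeno words depends only on their untiming, and is PSPACE-complete otherwise. It is decidable which case holds.*

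*Proof.* Let $P$ be the set of words that violate $\varphi$. Both $P$ and its complement are effectively languages of timed automata [2, 5]. By Theorem 1.1, we can decide whether their sets of untimings intersect. If they do not, $P$ is time-independent.

If they do, the words outside $P$ that share their untiming with a word of $P$ form a nonempty language of a timed automaton. It contains a word of bounded variability, so $P$ is time-dependent. Now apply Theorem 1.5. ∎

### 6.2. Observers and other abstractions

The lower bound also holds for any input that can be computed in polynomial time from $\mathcal A$ and its exact zone graph. This includes subsumption graphs and the graph of the non-convex abstraction $\mathfrak a_{\preccurlyeq LU}$, whose nodes are represented by exact zones and can be compared in quadratic time [12].

In practice, a property is checked on the product of the system with an observer, synchronized on visible letters. For this method we need no complexity assumption.

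**Corollary 6.2.** *Let $\mathcal O$ be a timed automaton without silent transitions whose language is time-dependent. There are automata $\mathcal A_n$ such that $\mathcal A_n$ and $ZG(\mathcal A_n)$ have size polynomial in $n$, while every sound and complete abstract zone graph of $\mathcal A_n\times\mathcal O$ has at least $2^{n-1}$ nodes.*

*Proof.* Apply Proposition 5.4 to a machine of size polynomial in $n$ that needs at least $2^n$ steps to accept, such as a binary counter. Suppose that the abstract graph has $\nu$ nodes. By completeness, it contains an accepting lasso with at most $2\nu$ edges. By soundness, this lasso carries a run, whose word is in $L(\mathcal O)$. Every session of the run finishes, so it has at most $2\nu$ slots. Proposition 5.4(2) gives $2\nu\ge2^n$. ∎

### 6.3. Substitutes for non-Zenoness

Herbreteau and Srivathsan [9] suggest looking for notions that are cheaper to check than Zenoness. Natural candidates strengthen time divergence, for example by forbidding simultaneous visible events or by allowing at most ten of them per time unit.

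Let $P$ be any nonempty definable condition of this kind, so that it depends only on the time stamps. If $P$ contains all words of bounded variability, then $L(\mathcal A)$ meets $P$ whenever it is nonempty, and we recover the original problem. Otherwise $P$ is time-dependent, and checking it is PSPACE-hard. Thus every satisfiable definable strengthening of non-Zenoness either gives the same answer on all automata or is PSPACE-hard to check from the zone graph.

## 7. Conclusion

We have classified the MSO-definable properties of non-Zeno words by the difficulty of checking them from the zone graph of a timed Büchi automaton with silent transitions. Such a property either reduces to an untimed condition together with time divergence, or is PSPACE-hard. In the first case the complexity depends on the abstraction. In the second, the hardness is already present in the exact graph.

Our reductions use silent transitions, an unbounded number of clocks, and a long computation after the events that the property observes. They therefore do not settle the cases of fully visible automata, a fixed number of clocks, or properties of finite or Zeno words. Definability is also used in an essential way to find a switch, so quantitative conditions such as long-run averages are not covered.
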